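\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Contextual Bandits on Hierarchical Structures\\ Without Knowing the Number of Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adversarial contextual bandits with policies that are piecewise constant on a hierarchical partition of the context space. With $M$ arms and $T$ rounds, existing algorithms have regret $\tilde O(\sqrt{MTR})$ against policies with $R$ regions when they are tuned to $R$. When they are tuned to constant policies, their guarantees grow linearly in $R$. We give one algorithm whose regret against an oblivious adversary is $\tilde O(\sqrt{MTR})$ for all $R$ simultaneously. On a binary tree with $N$ leaves it uses $O(M\ln N)$ operations per round, and its regret is $O(\sqrt{MTR\ln M\ln N})$ once $R$ exceeds a fixed power of $N$ times a polylogarithmic factor. We also prove that adaptation costs a factor of order $\sqrt{\ln R}$, so this rate is optimal for fixed $M$ and $T\ge MR\ln R$. For switching bandits, which are a special case, we reduce the logarithmic factor in the best known parameter-free bound from $\ln^4T$ to $\ln^{5/2}T$ in general, and to $\sqrt{\ln T}$ for polynomially many switches. Finally, we show that adaptation is impossible on unrestricted hierarchical structures.
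\end{abstract}

\section{Introduction}
In the contextual bandit problem, a learner repeatedly sees a context, selects one of $M$ arms and observes only the loss of that arm. A natural way to use the context is to divide the context space into regions and to learn an arm for each region. Coarse partitions are learned quickly, while fine partitions can express better policies. The right resolution depends on the losses and is seldom known beforehand.

Mohaghegh Neyshabouri, Gokcesu, Ozkan and Kozat \cite{hsb} address this by mixing all partitions generated by a hierarchical structure. Suppose that each node can be split in at most $H_S$ ways, each into at most $\Psi$ children. Their main result (Theorem 2 of \cite{hsb}) bounds the regret of their algorithm \textit{HSB}, against a policy built with $A_R$ splits, by
\begin{equation}\label{eq:hsb}
\frac{\Psi(A_R+1)\ln((H_S+1)M)}{\eta}+\frac{MT\eta}{2},
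\end{equation}
where $\eta$ is the learning rate. For a pruning of a binary tree with $R$ leaves, this is $O(\sqrt{MTR\ln M})$ if $\eta$ is chosen using $R$. However, $R$ describes the best policy in hindsight, and \cite{hsb} notes that it is unavailable on real data. The rate that suits constant policies gives only $O(R\sqrt{MT\ln M})$.

We remove the need to know $R$. On a binary tree with $N$ leaves, a single algorithm has regret
\begin{equation}\label{eq:main}
O\Big(\sqrt{MT\ln N}\,\big(\kappa^2\sqrt{R\ln M}+\Lambda^{3/2}\big)\Big),
\qquad \kappa=\frac{\ln(2N)}{\ln(2+R/\Lambda^4)},
\end{equation}
for every $R$, where $\Lambda=\Theta(\ln(MNT))$. Thus the dependence on the unknown $R$ improves from linear to square root. For $R\ge N^{\epsilon}\Lambda^4$ with a fixed $\epsilon>0$, the factor $\kappa$ is bounded, and \eqref{eq:main} exceeds the tuned form of \eqref{eq:hsb} by a factor $O(\sqrt{\ln R})$. We show that this last factor is necessary.

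\subsection{Prior Art}
\textit{HSB} is an efficient form of \textit{EXP4} \cite{auer} with a prior of the context tree weighting type \cite{ctw}. Later efficient methods, such as the nearest neighbour algorithm of \cite{nn}, also have a parameter whose best value depends on the comparator. Removing such parameters is the model selection problem of \cite{fkl}. For nested policy classes $\Pi_i$ and any chosen $C>0$, Marinov and Zimmert \cite{mz} obtain regret $\tilde O(\max\{C,\ln|\Pi_i|/C\}\sqrt{MT})$. On trees, this is again linear in $R$ if it is near-optimal for $R=1$. They also prove that square root adaptation is impossible for general classes, even with stochastic data. Against adaptive adversaries it is impossible already for the class of all mappings on a fixed partition. Hence both structure in the policies and a restriction on the adversary are needed.

The closest positive results concern switching bandits, where the context is the round number and the comparator has $R$ constant pieces. Tuned \textit{EXP3.S} has regret $O(\sqrt{MTR\ln(MT)})$ \cite{auer}. For piecewise constant losses, Qian and Wei \cite{qw} showed that gains over the fixed arms can pay for additional exploration when the adversary is oblivious. Zhang \cite{zhang} then obtained $O(\sqrt{MTR}\ln^4T)$ for all $R$ simultaneously and arbitrary oblivious losses.

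Our algorithm builds on Zhang's. We take from it a main learner whose rate doubles after sufficient observed gain, local learners with random rates and a prior that favors following the main learner, and the random separation of their rounds. We add three elements. First, each local learner mixes over a whole subtree, so that a comparator needs only a few depths of the tree. Second, the distribution of the random rates is learned. Third, phases have a short time limit, after which the rate is halved. These elements produce the sharp logarithmic factor, and our analysis lets the contexts visit the regions in any order. We also use implicit exploration \cite{neu}, the fixed share prior \cite{hw} and multiplicative weights \cite{fs}.

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{eq:main} with the same order of computation as \textit{HSB} (Theorem \ref{thm:tree}). To our knowledge, this is the first bound of order $\tilde O(\sqrt{MTR})$ for unknown $R$ with arbitrary contexts and losses. We extend it to lexicographical splitting, $K$-ary trees and arbitrary position splitting in fixed dimension.
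\item For switching bandits, we improve the bound of \cite{zhang} for every $R$, and match the bound of tuned \textit{EXP3.S} for $R\ge T^\epsilon$ (Theorem \ref{thm:line}).
\item We prove a lower bound of order $\sqrt{MTR\ln R}$ for adaptive algorithms (Theorem \ref{thm:lower}). We also show that no comparable adaptation is possible for all the structures allowed in \eqref{eq:hsb} (Proposition \ref{prop:no}).
\end{itemize}

\subsection{Organization of the Paper}
Section \ref{sec:prob} fixes the setting. Section \ref{sec:alg} gives the algorithm and a general regret bound, which Section \ref{sec:hs} applies to particular structures. Section \ref{sec:low} contains the lower bounds and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Description}\label{sec:prob}
Let $M,T\ge2$, $[M]=\{1,\dots,M\}$ and $x^+=\max\{x,0\}$. Before play, an adversary fixes contexts $s_1,\dots,s_T$ in a set $S$ and losses $l_{t,m}\in[0,1]$. In round $t$ the learner, who knows $T$, sees $s_t$, selects $I_t\in[M]$ and observes $l_{t,I_t}$. The regret against a policy $g:S\to[M]$ is
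\[
\Reg(T,g)=\E\sum_{t=1}^T\big(l_{t,I_t}-l_{t,g(s_t)}\big).
\]
Since the sequence is fixed, $g$ may be the best policy of a class in hindsight. Constants in $O(\cdot)$ are absolute unless we say otherwise, and $\tilde O(\cdot)$ hides logarithmic factors.

A hierarchical structure is a set of nodes, each with a region of $S$ and a list of ways to split this region into regions of child nodes. Our main example is a complete binary tree with $N=2^D\ge2$ leaves. A \emph{pruning} is a subtree that contains the root and in which every node has zero or two children. We write $\mathcal G_R$ for the policies that are constant on each leaf of some pruning with at most $R$ leaves.

\section{A Contextual Bandit Algorithm Based on Random Learning Rates}\label{sec:alg}
The algorithm uses finitely many finite partitions of $S$, called \emph{layers}. Their members are \emph{blocks}. Blocks of different layers count as distinct, and there are $H$ blocks in all. Layer $d$ has a weight $q_d>0$, with $\sum_dq_d=1/2$, and $q_B$ denotes the weight of the layer of block $B$.

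A \emph{main learner} has a finitely supported prior $w_0$ on policies. Each block $B$ has a \emph{local learner} with a finitely supported prior $w_B$ on rules $\phi:B\to[M]\cup\{*\}$. The symbol $*$ means following the main learner. We always take
\begin{equation}\label{eq:prior}
w_B=\Big(1-\frac1{2H}\Big)\delta_*+\frac1{2H}\,w_B',
\end{equation}
where $\delta_*$ is the point mass at the constant rule $*$ and $w'_B$ depends on the application. Let $c_B(\phi)=-\ln w_B(\phi)$ and $c_0(g)=-\ln w_0(g)$. Then $\sum_Bc_B(*)\le1$.

\subsection{The Individual Learners}
Every learner is \textit{EXP4} with implicit exploration \cite{neu}. Let $p^0_t$ be the distribution that the main learner would use in round $t$, and let $\bar l_t=\sum_mp^0_{t,m}l_{t,m}$. A rule $\phi$ recommends the distribution $\xi_t(\phi)$, which is $p_t^0$ if $\phi(s_t)=*$ and the point mass at $\phi(s_t)$ otherwise. Its loss is $l_t(\phi)=\sum_m\xi_{t,m}(\phi)l_{t,m}$.

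A learner with rate $\eta$ starts with its prior as weights. When it plays, it draws $I_t$ from the weighted average $p_t$ of the recommendations and computes
\[
\tilde l_t(\phi)=\frac{\xi_{t,I_t}(\phi)\,l_{t,I_t}}{p_{t,I_t}+\eta},
\qquad f_t=\frac{2\eta\,l_{t,I_t}}{p_{t,I_t}+\eta}\in[0,2].
\]
It then multiplies the weight of each $\phi$ by $e^{-\eta\tilde l_t(\phi)}$. It makes no update in other rounds.

\begin{proposition}\label{prop:ix}
For a learner with prior $w$, every rule $\phi$ and every initial segment of the rounds in which it plays,
\begin{equation}\label{eq:ix}
\sum_t l_{t,I_t}\le\sum_t\tilde l_t(\phi)+\frac{\ln(1/w(\phi))}{\eta}+\sum_tf_t .
\end{equation}
Conditionally on everything before the draw of $I_t$, we have $\E f_t\le2\eta M$ and $\E e^{\eta(\tilde l_t(\phi)-l_t(\phi))}\le1$.
\end{proposition}
This is standard, and Appendix \ref{app:ix} gives the proof.

\subsection{Combining the Learners}
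The parameters are integers $P\ge J\ge3$ and a number $\Lambda\ge J+1+2\ln T$. For $0\le j\le J$, let
\[
n=\lceil T/P\rceil,\qquad X=\frac{P}{\ln(2J)},\qquad
\eta_j=2^j\sqrt{\frac{\Lambda^3}{Mn}},\qquad\theta_j=\eta_jMn .
\]
Note that $\eta_j\theta_j=4^j\Lambda^3$. The algorithm keeps a \emph{level} $b$, initially $0$, and weights $v_1,\dots,v_J$, initially $1$. It repeats the following \emph{phase} until round $T$.

\begin{enumerate}
\item Set $\pi_j=\frac1{2J}+\frac{v_j}{2\sum_iv_i}$ for $j\in[J]$. Independently give each block a \emph{mark} $j(B)$. The mark equals $j$ with probability $\epsilon_j=\pi_j2^{b-j}$ for $b<j\le J$, and equals $b$ with the remaining probability.
\item Restart the main learner with rate $\eta_b$ and the learner of each $B$ with rate $\eta_{j(B)}$. Set the scores $Y_b,\dots,Y_J$ to zero. Their sum is denoted by $Y$.
\item In each round, select the main learner with probability $1/2$ and layer $d$ with probability $q_d$.
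\begin{itemize}
\item If the main learner is selected, it plays. For every block $B\ni s_t$, add $2q_Bl_{t,I_t}$ to $Y_{j(B)}$.
\item If a layer is selected, the learner of its block $B\ni s_t$ plays. Add $f_t-l_{t,I_t}$ to $Y_{j(B)}$.
\end{itemize}
\item The phase ends in a \emph{success} as soon as $b<J$ and $Y\ge24\theta_b$. Otherwise it ends in a \emph{timeout} after $n$ rounds or at round $T$.
\item Set $x_j=Y_j^+/(\pi_j\theta_b)$ for $j>b$ and $x_j=0$ for $j\le b$. Multiply each $v_j$ by $1+\min\{x_j/X,1\}$. Replace $b$ by $b+1$ after a success and by $(b-1)^+$ after a timeout.
\end{enumerate}

High rates are rare enough that $\E\eta_{j(B)}\le2\eta_b$, so the local learners cost about as much as the main learner. If the main learner is poor on many blocks, some of these blocks receive a suitable rate. Their gains then end the phase and pay for the next level.

\subsection{Regret Analysis}
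A \emph{description} of a policy $g$ on an interval $I$ of rounds consists of a policy $g_0$ and one rule $\phi_B$ per block, such that for every $t\in I$:
\begin{itemize}
\item $g_0(s_t)=g(s_t)$;
\item exactly one block $B\ni s_t$ has $\phi_B(s_t)\ne*$, and for this block $\phi_B(s_t)=g(s_t)$.
\end{itemize}
A block is \emph{used} if $\phi_B\not\equiv*$. The \emph{length} of the description is $c_0(g_0)+\sum_Bc_B(\phi_B)$, and its \emph{width} is $\max_Bc_B(\phi_B)/\Lambda$. Descriptions appear only in the analysis.

For the rest of this section, fix $g$ and a description of $g$ on every interval $I$. We assume that each has length $c(I)\le\bar c\le2^{J-3}\Lambda$, has width at most $\omega$, and uses only blocks with $q_B\ge q$. For a phase that occupies $I$, let
\[
W=\sum_{t\in I}\big(\bar l_t-l_{t,g(s_t)}\big).
\]
Let $F^0$ and $F$ be the sums of $f_t$ over the rounds of $I$ played by the main learner and by local learners, respectively.

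\begin{proposition}\label{prop:phase}
Consider a phase at level $b$. Conditionally on the history before it, the following hold at its end with probability at least $1-5n/T^2$:
\begin{equation}\label{eq:ph1}
Y\ge-2\theta_b,\qquad\sum_{j=1}^J\pi_jx_j\le27,\qquad
W\le\frac{4c(I)}{\eta_b}+2\theta_b+2F^0,
\end{equation}
and, if $b<J$, then for all $j\in\{b,\dots,J\}$,
\begin{equation}\label{eq:ph2}
W\le\frac{O(1)}q\Big(\frac{c(I)}{\eta_j}+\theta_j(1+x_j)+J\omega^2\theta_0\Big).
\end{equation}
\end{proposition}
The proof is in Appendix \ref{app:phase}. Inequality \eqref{eq:ph2} bounds the regret of the main learner in terms of rates higher than the one it uses.

\begin{theorem}\label{thm:gen}
Let $u>0$ satisfy $\bar cJ\ln^2(2J)\le u^2P^2\Lambda^3$, and suppose that $\sum_kc(I^k)\le u^2P\Lambda^3$ for every partition of $[T]$ into at most $3P$ intervals $I^k$. Then
\[
\Reg(T,g)\le O\bigg(\sqrt{MTP\Lambda^3}\,\Big(1+\min\Big\{u^2,\frac{u+J\omega^2}{q}\Big\}\Big)\bigg).
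\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The bound is trivial if $P>T$. So assume $P\le T$, which gives $Pn\le2T$ and $P\theta_0\le\sqrt{2MTP\Lambda^3}$. Sums without an index run over phases.

\emph{Counting phases.} There are at most $P$ timeouts, hence at most $P+J$ successes and at most $3P$ phases. Let $\Theta$ be the sum of $\theta_b$ over all phases and $\Theta^+$ its sum over successes. The timeouts at a level $b\ge1$ are no more numerous than the successes at level $b-1$. Therefore
\begin{equation}\label{eq:theta}
\Theta\le3\Theta^++P\theta_0 .
\end{equation}
Let $\mathcal E$ be the event that Proposition \ref{prop:phase} holds in every phase. Then $\Pr(\mathcal E^c)\le30/T$. The next two steps take place on $\mathcal E$.

\emph{The weights $v_j$.} Since $v_j/\sum_iv_i\le2\pi_j$, each phase multiplies $\sum_iv_i$ by at most $1+54/X$. Using $1+z\ge2^z$ on $[0,1]$, we get for every $j\in[J]$
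\[
\sum\min\{x_j/X,1\}\le\frac{\ln J+162P/X}{\ln2}=O(\ln(2J)).
\]
Thus $\sum\min\{x_j,X\}=O(P)$, and only $O(\ln(2J))$ phases have $x_j>X$. Also $x_j\le54J$ in every phase, because $\pi_j\ge1/(2J)$.

\emph{The main learner.} We claim that
\begin{equation}\label{eq:V}
\sum W\le V+2\Theta+2\sum F^0
\end{equation}
for a deterministic $V=O(P\theta_0\min\{u^2,(u+J\omega^2)/q\})$. By \eqref{eq:ph1} and $\eta_b\ge\eta_0$, the choice $V=4u^2P\theta_0$ is valid. For the other term we may assume $u>1$. Let $j=\min\{J,\lceil\log_2u\rceil\}$. Then $\theta_j\le2u\theta_0$ and $\sum c(I)/\eta_j\le3uP\theta_0$. The latter follows from the hypothesis on $u$ if $2^j\ge u$, and from $c(I)\le4^J\Lambda^3$ otherwise.

Apply \eqref{eq:ph1} to the phases with $b\ge j$. Apply \eqref{eq:ph2} with index $j$ to those with $b<j$ and $x_j\le X$. Together, these phases contribute $O(P\theta_0(u+J\omega^2)/q)$ to $V$.

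In each of the remaining $O(\ln(2J))$ phases, apply \eqref{eq:ph2} with the least index $i\ge b$ such that $J\eta_i\theta_i\ge c(I)$. We have $i\le J$ and $c(I)/\eta_i\le\sqrt{J\bar cMn}$. If $i=b$, then $\theta_i(1+x_i)=\theta_b\le\theta_j$. If $i>b$, minimality and $x_i\le54J$ give $\theta_i(1+x_i)\le110\sqrt{J\bar cMn}$. By hypothesis, $\ln(2J)\sqrt{J\bar cMn}\le uP\theta_0$. So these phases also contribute $O(P\theta_0(u+J\omega^2)/q)$, and \eqref{eq:V} follows.

\emph{Paying for the levels.} The score $Y$ increases by $l_{t,I_t}$ in a main round and by $f_t-l_{t,I_t}$ in a local round. The total loss is therefore twice the loss in main rounds, plus $\sum(F-Y)$. Taking expectations,
\[
\Reg(T,g)=\E\sum(W-Y+F).
\]
On $\mathcal E$ we have $\sum Y\ge24\Theta^+-2\Theta$. On every outcome, $\sum(W-Y)\le2T$ and $24\Theta^+\le2T$, since the increments of $Y$ lie in $[-1,2]$. Hence, on every outcome,
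\[
\sum(W-Y)\le V+4\Theta-24\Theta^++2\sum F^0+4T\one_{\mathcal E^c}.
\]
A phase has at most $n$ rounds and $\E\eta_{j(B)}\le2\eta_b$. By Proposition \ref{prop:ix}, the expectation of $F+2F^0$, given the history before the phase, is at most $4\theta_b$. Using \eqref{eq:theta}, we conclude that
\[
\Reg(T,g)\le V+\E[8\Theta-24\Theta^+]+120\le V+8P\theta_0+120.\qedhere
\]
\end{proof}

\section{Hierarchical Structures}\label{sec:hs}
For a complete binary tree with $N=2^D$ leaves, we use one layer for each depth $d=0,\dots,D$, whose blocks are the nodes at that depth. Thus $H<2N$. Let $\nu(d)$ be the largest power of two dividing $d$, with $\nu(0)=D$, and set
\[
q_d\propto\nu(d)^{3/2},\qquad J=D+7,\qquad\Lambda=J+1+2\ln(MT).
\]
None of these choices involves $R$. For the analysis, fix $R\in[N]$ and define $\kappa$ as in \eqref{eq:main}. Let $h$ be the largest power of two not exceeding $\max\{1,\frac1{64}\log_2(1+R/\Lambda^4)\}$. Then $h\le\min\{D,R\}$, $D/h=O(\kappa)$ and $1\le\kappa=O(\ln N)$.

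\begin{corollary}\label{cor:bin}
Suppose that the descriptions in Theorem \ref{thm:gen} use only depths divisible by $h$ and have width $O(4^h)$, and that $u^2\ge R/\Lambda^4$. Then
\[
\Reg(T,g)\le O\Big(\sqrt{MTP\Lambda^3}\,\big(1+\min\{u^2,\kappa^{3/2}u\}\big)\Big).
\]
\end{corollary}
\begin{proof}
At most $D/2^s$ positive depths have $\nu(d)=2^s$. Hence $\sum_d\nu(d)^{3/2}\le5D^{3/2}$, and we may take $1/q=10(D/h)^{3/2}=O(\kappa^{3/2})$. The case $u\le1$ is immediate. For $u>1$ we have $\omega^2=O(16^h)=O(u^{1/8})$. If $u\ge J^{8/7}$, then $J\omega^2=O(u)$ and the claim follows. Otherwise $R/\Lambda^4\le J^{16/7}$, so $\kappa=\Omega(J/\ln J)$. Then $u<J^{8/7}=O(\kappa^{3/2})$, which gives $u^2=O(\kappa^{3/2}u)$.
\end{proof}

\subsection{Example 1: Binary Tree}
Take $P=J$. To draw a rule from $w'_B$, start at $B$ and recursively stop or split with probability $1/2$ each, always stopping at depth $D$. Label every stopping node uniformly from $[M]\cup\{*\}$. The prior $w_0$ is the same process from the root with labels in $[M]$, as in \cite{hsb}.

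\begin{theorem}\label{thm:tree}
For every $R\in[N]$ and every $g\in\mathcal G_R$, this algorithm satisfies
\[
\Reg(T,g)\le O\Big(\sqrt{MT\ln N}\,\big(\kappa^2\sqrt{R\ln M}+\Lambda^{3/2}\big)\Big).
\]
The bound is always $O(\Lambda^3\sqrt{MTR})$, and it is $O(\epsilon^{-2}\sqrt{MTR\ln M\ln N})$ if $R\ge N^\epsilon\Lambda^4$. Each round takes $O(M\ln N)$ arithmetic operations.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:tree}]
Let $\mathcal T$ be a pruning that defines $g$. It has fewer than $2R$ nodes and fewer than $R$ internal nodes. Assign each leaf of $\mathcal T$, at depth $e$, to its ancestor at depth $h(\lfloor e/h\rfloor-1)^+$. Let $\phi_B$ equal $g$ on the leaves assigned to $B$ and $*$ elsewhere. With $g_0=g$, this is a description on every interval.

The rule of a used block $B$ is a labeling of the part of $\mathcal T$ at distance less than $2h$ below $B$. This part has fewer than $4^h$ nodes, and each node of $\mathcal T$ lies in at most two such parts. A labeled subtree with $k$ nodes has probability at least $(2M+2)^{-k}$. In particular, the width is at most $4^h+1$.

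A used block other than the root has an assigned leaf at distance at least $h$. The first $h$ nodes on the path to this leaf are internal in $\mathcal T$, and these sets of nodes are disjoint for distinct used blocks. So at most $1+R/h$ blocks are used, and the length is at most
\[
\bar c=6R\ln(2M+2)+(1+R/h)\ln(4N)+1=O(\kappa R\ln M).
\]
Also $\bar c\le9N\Lambda\le2^{J-3}\Lambda$. Corollary \ref{cor:bin} now applies with $u^2=C\kappa R\ln M/\Lambda^3$ for a large constant $C$, and gives the bound.

For the implementation, a learner stores at each node $i$ the exponentiated estimated loss $\alpha_{i,m}$ of each label $m$. It also stores the total weight of the subtree. This is the average of the $\alpha_{i,m}$ at depth $D$. At other nodes, it is half that average plus half the product of the children's weights. As in \cite{hsb}, the label probabilities and the updates are computed along the path of $s_t$, and $\delta_*$ adds one term at the top. Unvisited nodes have weight $1$, so nodes and marks can be created on first use in a phase. A round involves at most two learners and $D+1$ marks, and starting a phase takes $O(J)$ operations.
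\end{proof}

\subsection{Example 2: Lexicographical Splitting and Switching Bandits}
Here the $N$ cells are ordered, and a policy is constant on each of at most $R$ intervals of cells. We keep the binary layers and use the fixed share prior \cite{hw}. Under $w'_B$, the first cell of $B$ gets a uniform label in $[M]\cup\{*\}$. Each later cell repeats the previous label with probability $1-1/N$, and otherwise takes a different label uniformly. The prior $w_0$ is the same with labels in $[M]$.

\begin{theorem}\label{thm:line}
With $P=J$, every policy $g$ with at most $R\le N$ intervals satisfies
\[
\Reg(T,g)\le O\Big(\sqrt{MT\ln N}\,\big(\kappa^{3/2}\sqrt{R\ln(MN)}+\Lambda^{3/2}\big)\Big).
\]
For switching bandits, let $s_t=t$, $M\le T$, $N=2^{\lceil\log_2T\rceil}$ and $P=J^2$. Then, for every $R\in[T]$, every arm sequence $g$ with fewer than $R$ switches satisfies
\[
\Reg(T,g)\le O\Big(\sqrt{MT}\,\big(\kappa^{3/2}\sqrt{R\ln T}+\ln^{5/2}T\big)\Big).
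\]
This is always $O(\sqrt{MTR}\ln^{5/2}T)$. For $R\ge T^\epsilon$ it is $O(\sqrt{MTR\ln T})$, with a constant depending only on $\epsilon>0$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:line}]
Assign an interval of $a$ cells to the largest depth $d\le D$ that is divisible by $h$ and satisfies $2^{D-d}\ge a$. The interval meets at most two blocks at this depth. Moreover $a>2^{D-d-h}$, so each block meets at most $2^h+2$ intervals assigned to its depth. Let $\phi_B$ equal $g$ on those intervals and $*$ elsewhere, and let $g_0=g$.

A rule with $k$ label changes has $c_B(\phi)\le\ln(4N)+\ln(M+1)+1+k\ln(MN)\le(k+1)\Lambda$, and the same bound holds for $c_0$. At most $2R$ blocks are used, with at most $2R$ changes in total. The width is therefore $O(2^h)$. The length is $O(R\ln(MN))$, and is at most $6N\Lambda\le2^{J-3}\Lambda$. Corollary \ref{cor:bin} with $u^2=CR\ln(MN)/\Lambda^3$ gives the first bound.

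For switching bandits, $J$, $\Lambda$ and $\ln(MN)$ are all $\Theta(\ln T)$. On an interval $I$ of rounds, apply the construction above, with the same $h$, to the sequence that agrees with $g$ on $I$ and has no other switches. Over a partition into at most $3P$ intervals, these sequences have at most $R+3P$ pieces in total. So we may take $u^2=C(R+P)/(P\Lambda^2)$, which meets all the hypotheses because $P=J^2\le\Lambda^2$. If $R\le P$, then $u=O(1)$ and the bound is $O(\sqrt{MTP\Lambda^3})$. If $R>P$, the term $\kappa^{3/2}u$ adds $O(\kappa^{3/2}\sqrt{MTR\Lambda})$.
\end{proof}

\subsection{Example 3: K-ary Trees and Arbitrary Position Splitting}
Suppose that the regions of a structure can be sorted into $L$ families of pairwise disjoint sets. For a $K$-ary tree, $L=1+\log_KN$. For arbitrary position splitting in dimension $k$, dyadic boxes of the same shape are disjoint, so $L\le(1+\log_2N)^k$.

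Complete each family to a partition, and set $q_d=1/(2L)$, $P=J=\lceil\log_2H\rceil+5$ and $\Lambda=J+1+2\ln(MT)$. Let $w'_B$ be uniform on the $M$ constant rules. To draw from $w_0$, choose a list length uniformly in $[H]$ and fill the list with uniform pairs of a block and an arm. The policy plays the arm of the first listed block containing the context, or arm $1$ if there is none.

A policy that is constant on each of $R$ regions partitioning $S$ then has a description of width at most $1$ and length at most $4R\Lambda\le2^{J-3}\Lambda$. Theorem \ref{thm:gen} with $u^2=CR/\Lambda^2$ gives, for all $R$,
\[
\Reg(T,g)\le O\Big(L\sqrt{MT}\,\big(\Lambda\sqrt R+\Lambda^3\big)\Big).
\]

\subsection{Example 4: Quantization with Unknown Smoothness}
Let $S=[0,1]^k$, and let the binary tree halve the coordinates cyclically, with $N=2^{\lceil\log_2T\rceil}$. The contexts are arbitrary. Suppose that the losses are drawn before play with means $\mu_m(s_t)$, where each $\mu_m$ is H\"older continuous with exponent $\alpha\in(0,1]$. Regard $M$, $k$, $\alpha$ and the H\"older constant as fixed.

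For $R$ a power of two, the nodes at depth $\log_2R$ have diameter at most $2\sqrt kR^{-1/k}$. Hence some $g\in\mathcal G_R$ has mean loss within $O(R^{-\alpha/k})$ of $\min_m\mu_m$ everywhere. Theorem \ref{thm:tree} with $R=\Theta(T^{k/(k+2\alpha)})$ yields
\[
\E\sum_t\Big(l_{t,I_t}-\min_m\mu_m(s_t)\Big)\le O\Big(T^{\frac{k+\alpha}{k+2\alpha}}\sqrt{\ln T}\Big).
\]
The algorithm knows neither $\alpha$ nor the H\"older constant. The known obstruction to smoothness adaptation \cite{gur} concerns the faster rates available under a margin condition, which we do not claim.

\section{The Price of Not Knowing the Number of Regions}\label{sec:low}
Fix any algorithm on the binary tree. Let $\Reg_R$ be the supremum of $\Reg(T,g)$ over all sequences of contexts and losses and all $g\in\mathcal G_R$.

\begin{theorem}\label{thm:lower}
For every $R\in[N]$ and every $\mu>0$ with $\mu(M-1)R\le T$,
\[
\Reg_R\ge\frac1{68}\sqrt{\mu(M-1)RT}-2e^{\mu}\,\Reg_1 .
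\]
In particular, if $R\ge2$, $T\ge MR\ln R$ and $\Reg_1\le R^{1/4}\sqrt{MT}$, then
\[
\Reg_R\ge\sqrt{MTR}\,\Big(\frac{\sqrt{\ln R}}{272}-2R^{-1/8}\Big).
\]
\end{theorem}
The proof is in Appendix \ref{app:low}. It uses one safe arm and several risky arms, as in \cite{cons,mz}, and shows that the amount of exploration can grow at most exponentially in time.

For example, fix $M$ and $\epsilon>0$, and let $T\ge MN\ln N$ be polynomial in $N$. For large $N$ and all $R\in[N^\epsilon,N]$, our algorithm has $\Reg_1\le R^{1/4}\sqrt{MT}$ and $\Reg_R=O(\sqrt{TR\ln R})$. Every algorithm with the first property has $\Reg_R=\Omega(\sqrt{TR\ln R})$. Thus Theorem \ref{thm:tree} is optimal up to a constant in this range.

The next result shows that some limit on the overlap of regions, such as the number $L$ of Example 3, is needed. It adapts a construction of \cite{mz} to hierarchical structures.

\begin{proposition}\label{prop:no}
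Let $M=3$ and $k\in[T]$. There is a structure with $\Psi=H_S=2$ with the following property. Every algorithm whose regret against constant policies is always at most $k/8$ has, on some sequence, regret at least $(T-k)/8$ against a policy with at most $k\lceil\log_2T\rceil+1$ splits.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:no}]
Let $s_t=t$ and $l_t=(y_t,1-y_t,1/4)$ with $y\in\{0,1\}^T$. If $y$ is uniform, each pull of arm $1$ or $2$ has expected regret $1/4$ against arm $3$. By Markov's inequality, with probability at least $1/2$ there are at most $k$ such pulls. Given the algorithm's random seed, this event is decided by reading at most $k$ bits of $y$. It therefore has the same probability when the bits are uniform and only $k$-wise independent. The expected loss is then at least $(T-k)/8$, while the policy $t\mapsto1+y_t$ has no loss.

Such a $y$ can be generated from a seed of $a=k\lceil\log_2T\rceil$ bits. Evaluate a random polynomial of degree less than $k$ at $T$ points of the field of size $2^{\lceil\log_2T\rceil}$, and keep one bit of each value.

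Let $S$ consist of $[T]$ and one extra point $z_\sigma$ for each nonempty binary string $\sigma$ of length at most $a$. The node $\sigma$ has as its region $S$ without the points of all nonempty prefixes of $\sigma$. If $|\sigma|<a$, it splits into the node $\sigma i$ and $\{z_{\sigma i}\}$, for $i=0$ or $i=1$. If $|\sigma|=a$, it splits according to the vector $y$ with seed $\sigma$, unless that vector is constant. Each policy above needs at most $a+1$ splits.
\end{proof}
For $k=\lceil T^{2/3}\rceil$ the regret is linear in $T$, whereas \eqref{eq:hsb}, tuned to the number of splits, is $\tilde O(T^{5/6})$.

\section{Concluding Remarks}\label{sec:conc}
Against an oblivious adversary, hierarchical contextual bandits with limited overlap admit square root regret in an unknown number of regions. On binary trees with a fixed number of arms and polynomially many regions, the optimal adaptive rate is $\Theta(\sqrt{TR\ln R})$, and it is attained with the same order of computation as \textit{HSB}. Two gaps remain. Our upper and lower bounds differ by $\sqrt{\ln M}$ when $M$ grows, and we do not know whether the powers of $\kappa$ are needed when $R=N^{o(1)}$.

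\appendices
\section{Proof of Proposition \ref{prop:ix}}\label{app:ix}
Let $\E_\psi$ denote the average under the learner's normalized weights in the current round. Use $\ln x\le x-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and telescope the logarithm of the total weight. This gives
\[
\sum_t\E_\psi\tilde l_t(\psi)\le\sum_t\tilde l_t(\phi)+\frac{\ln(1/w(\phi))}{\eta}+\frac\eta2\sum_t\E_\psi\tilde l_t(\psi)^2 .
\]
Put $a_t=l_{t,I_t}/(p_{t,I_t}+\eta)$. Then $\E_\psi\tilde l_t(\psi)=p_{t,I_t}a_t=l_{t,I_t}-\eta a_t$ and $\E_\psi\tilde l_t(\psi)^2\le p_{t,I_t}a_t^2\le a_t$. Since $f_t=2\eta a_t$, we obtain \eqref{eq:ix}. Also $\E a_t\le M$.

Finally, let $z=\eta\xi_{t,I_t}(\phi)l_{t,I_t}/p_{t,I_t}$. Then $\eta\tilde l_t(\phi)\le z/(1+z)\le\ln(1+z)$. Hence $\E e^{\eta\tilde l_t(\phi)}\le1+\eta l_t(\phi)\le e^{\eta l_t(\phi)}$.

\section{Proof of Proposition \ref{prop:phase}}\label{app:phase}
Condition on the history before the phase. Ignore the success test, and let the phase run for $n$ rounds or until round $T$. We prove inequalities for all initial segments $I$ of this run simultaneously. The actual phase is one of these segments.

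Write $\theta=\theta_b$ and $\beta=\theta/\Lambda^2$. We will use $\sqrt{2n\Lambda}\le\theta_0/\Lambda$, $1/\eta_j\le\theta_0/\Lambda^3$ and $J+1\le\Lambda$. For a segment $I$ and its description, let $c_B=c_B(\phi_B)$, and let $I_B$ be the set of rounds of $I$ played by the learner of $B$. Define
\[
\rho_B=\sum_{t\in I_B}\big(\bar l_t-l_t(\phi_B)\big),\qquad
U_j=\sum_{B:\,j(B)=j}\Big(\rho_B-\frac{2c_B}{\eta_j}\Big)^+,\qquad
y_B^j=\min\Big\{\Big(\rho_B-\frac{2c_B}{\eta_j}\Big)^+,\beta\Big\}.
\]

\emph{Step 1: the scores.} Condition on the marks and fix $j\ge b$. For a choice of rules $\psi_B$ on the blocks with mark $j$, Proposition \ref{prop:ix} shows that
\[
\exp\Big(\eta_j\sum_{B:\,j(B)=j}\ \sum_{t\in I_B}\big(\tilde l_t(\psi_B)-l_t(\psi_B)\big)\Big)
\]
is a supermartingale as $I$ grows. Average it under the product of the priors and apply Ville's maximal inequality. Except with probability $e^{-\Lambda}$, the exponent is at most $\Lambda+\sum_{B:\,j(B)=j}c_B(\psi_B)$ for all $I$ and all choices of rules.

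Choose $\psi_B=\phi_B$ if $\rho_B>2c_B/\eta_j$, and $\psi_B=*$ otherwise. By \eqref{eq:ix} and $\sum_Bc_B(*)\le1$,
\[
G_j:=\sum_{B:\,j(B)=j}\ \sum_{t\in I_B}\big(\bar l_t-l_{t,I_t}+f_t\big)\ge U_j-\frac{2+\Lambda}{\eta_j}\ge U_j-\frac\theta\Lambda .
\]
Let $m_t\le1/2$ be the sum of $q_B$ over the blocks $B\ni s_t$ with mark $j$. The increment of $Y_j-G_j$ is $2m_tl_{t,I_t}$ in a main round, $-\bar l_t$ when a block with mark $j$ plays, and zero otherwise. It lies in $[-1,1]$ and has conditional mean $m_t\bar l_t-m_t\bar l_t=0$. By the maximal Azuma inequality, $Y_j\ge G_j-\sqrt{2n\Lambda}$ for all $I$, except with probability $e^{-\Lambda}$. Thus
\begin{equation}\label{eq:score}
Y_j+2\theta/\Lambda\ge U_j\ge0\qquad(b\le j\le J).
\end{equation}

\emph{Step 2: two bounds on $W$.} The same supermartingale argument for the main learner shows that its regret against $g$ on its own rounds is at most $(2c_0(g_0)+\Lambda)/\eta_b+F^0$. The difference between $W$ and twice this regret is a martingale with increments in $[-3,3]$. So, except with probability $2e^{-\Lambda}$, for all $I$,
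\begin{equation}\label{eq:W1}
W\le\frac{4c(I)+2\Lambda}{\eta_b}+2F^0+3\sqrt{2n\Lambda}\le\frac{4c(I)}{\eta_b}+2F^0+2\theta .
\end{equation}

Next fix $I$, and hence its description. For $t\in I$, let $B_t$ be the unique block with $\phi_{B_t}(s_t)\ne*$. Then
\[
W-\sum_B\frac{\rho_B}{q_B}=\sum_{t\in I}\Big(1-\frac{\one\{t\in I_{B_t}\}}{q_{B_t}}\Big)\big(\bar l_t-l_{t,g(s_t)}\big).
\]
The summands are martingale differences bounded by $1/q$, and $\rho_B=0$ for unused blocks. By Azuma's inequality and a union bound, except with probability $ne^{-\Lambda}$, for all $I$,
\begin{equation}\label{eq:W2}
qW\le\sum_B\rho_B^++\theta_0 .
\end{equation}

\emph{Step 3: sampling the blocks.} The main learner is updated only in its own rounds, and the contexts and losses are fixed. For a fixed $I$, the numbers $\rho_B$ therefore depend only on the selections between the main learner and the layers, and on the main learner's own draws. In particular, they are independent of the marks. Condition on them and fix $j>b$.

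For $z\in[0,1]$ we have $1-e^{-z}\ge z/2$, so $\E\exp(-z\one\{j(B)=j\})\le e^{-\epsilon_jz/2}$. Take $z=y_B^j/\beta$, multiply over the blocks and apply Markov's inequality. Except with probability $Jne^{-\Lambda}$, for all $I$ and all $j>b$,
\begin{equation}\label{eq:samp}
\frac{\epsilon_j}2\sum_By_B^j\le\sum_{B:\,j(B)=j}y_B^j+\beta\Lambda\le U_j+\frac\theta\Lambda .
\end{equation}

The failure probabilities in Steps 1--3 sum to at most $5(J+1)ne^{-\Lambda}\le5n/T^2$. From now on, assume \eqref{eq:score}--\eqref{eq:samp} and let $I$ be the actual phase.

\emph{Step 4: the stopping rule.} Summing \eqref{eq:score} gives $Y\ge-2\theta$. If $b=J$, all $x_j$ vanish, and \eqref{eq:W1} completes the proof. Let $b<J$. Then $Y\le24\theta+2\le25\theta$. By \eqref{eq:score}, both $\sum_jY_j^+$ and $\sum_jU_j$ are at most $27\theta$. The first of these bounds, with \eqref{eq:W1}, proves \eqref{eq:ph1}. Since every mark is at least $b$, the second gives
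\begin{equation}\label{eq:r}
\sum_B\rho_B^+\le27\theta+\sum_Br_B,\qquad\text{where } r_B=\min\Big\{\rho_B^+,\frac{2c_B}{\eta_b}\Big\}.
\end{equation}
Together with \eqref{eq:W2}, this proves \eqref{eq:ph2} for $j=b$. For $j>b$, combining \eqref{eq:samp}, \eqref{eq:score} and $\pi_j\ge1/(2\Lambda)$ gives
\begin{equation}\label{eq:y}
\sum_By_B^j\le\frac2{\epsilon_j}\Big(Y_j+\frac{3\theta}\Lambda\Big)\le2\theta_j(x_j+6).
\end{equation}

\emph{Step 5: summing the $r_B$.} Fix $j>b$. If $r_B\le\beta$, then $r_B\le2c_B/\eta_j+y_B^j$. By \eqref{eq:y}, these blocks contribute at most $2c(I)/\eta_j+2\theta_j(x_j+6)$.

Suppose that some block has $r_B>\beta$. Let $\omega'\le\min\{\omega,2^{J-3}\}$ be the width of the description, and put $\gamma=2\omega'4^{-b}$. Every block satisfies $r_B\le2c_B/\eta_b\le\gamma\beta$, so $\gamma>1$. Choose $i$ with $2\gamma\le2^{i-b}<4\gamma$. Then $i>b$, and $i\le J$ because $2^i<8\omega'$.

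A block with $r_B>\beta$ has $\rho_B>\beta$ and $2c_B/\eta_i\le\beta/2$. Hence $y_B^i\ge\beta/2$ and $r_B\le2\gamma y_B^i$. By \eqref{eq:y} and $x_i\le54J$, these blocks contribute at most
\[
240\gamma J\theta_i\le960J\gamma^2\theta_b\le3840J\omega^2\theta_0 .
\]
Substituting both contributions into \eqref{eq:r} and \eqref{eq:W2} proves \eqref{eq:ph2}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:low}
Let $M'=M-1$, $\Delta=\sqrt{\mu M'R/(288T)}\le1/4$ and $\lambda=144\Delta^2/(M'R)$, so that $2\lambda T=\mu$. Choose one context in each leaf of a pruning with $R$ leaves, and draw the $s_t$ independently and uniformly from these contexts.

Each context $i$ has an independent hidden label $V_i$. It equals $0$ with probability $3/4$, and each $m\in[M']$ with probability $1/(4M')$. Arm $M$ always has loss $1/2-\Delta$. At context $i$, an arm $m\in[M']$ has independent Bernoulli losses with mean $1/2-2\Delta\one\{V_i=m\}$. The whole sequence is drawn before play.

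Call a pull of $m\in[M']$ at context $i$ \emph{good} if $V_i=m$, and \emph{bad} otherwise. Let $a_t$ and $b_t$ be the probabilities of a good and a bad pull in round $t$. Let $A_t$ and $B_t$ be their sums over the first $t$ rounds. Apply the guarantee against arm $M$ to the sequence in which all losses after round $t$ are replaced by zero. This gives
\begin{equation}\label{eq:safe}
\Delta(B_t-A_t)\le\Reg_1\qquad(t\le T).
\end{equation}

We next show that
\begin{equation}\label{eq:grow}
a_t\le b_t/2+\lambda B_{t-1}.
\end{equation}
Fix a context $i$, and let $\Pr_m$ and $\E_m$ refer to the law given $V_i=m$. Let $n_m$ be the number of pulls of $m$ at $i$ before round $t$. For $m\in[M']$, the likelihood ratio of the history under $\Pr_m$ to that under $\Pr_0$ is a $\Pr_0$-martingale. It starts at $1$ and is multiplied by $1\pm4\Delta$ at each pull of $m$ at $i$.

Let $\mathcal K_m$ be the event that this ratio exceeds $3/2$ before round $t$, and stop the ratio at its first crossing. Each pull up to the crossing adds conditional variance at most $36\Delta^2$. By Chebyshev's inequality, $\Pr_0(\mathcal K_m)\le144\Delta^2\E_0n_m$. The ratio is at most $3$ at the crossing, so $\Pr_m(\mathcal K_m)\le432\Delta^2\E_0n_m$. Outside $\mathcal K_m$ the ratio is at most $3/2$, and $s_t$ is independent of the past. Therefore
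\[
\Pr\nolimits_m(s_t=i,I_t=m)\le\tfrac32\Pr\nolimits_0(s_t=i,I_t=m)+\frac{432\Delta^2}R\,\E_0n_m .
\]
Multiply by $1/(4M')$ and sum over $m$ and $i$. The event $V_i=0$ has probability $3/4$, and on it every pull of an arm in $[M']$ at $i$ is bad. We obtain $a_t\le b_t/(2M')+\lambda B_{t-1}$, which implies \eqref{eq:grow}.

Put $r=\Reg_1/\Delta\ge0$. Summing \eqref{eq:grow} gives $A_t\le B_t/2+\lambda\sum_{s=0}^{t-1}B_s$. With \eqref{eq:safe}, this yields $B_t\le2r+2\lambda\sum_{s=0}^{t-1}B_s$. By induction, $B_t\le2r(1+2\lambda)^t$. Consequently $A_T\le2r(1+2\lambda)^T\le2re^\mu$.

The policy that plays $V_i$ when $V_i\ne0$, and arm $M$ otherwise, belongs to $\mathcal G_R$. Its expected gain over arm $M$ is $\Delta T/4$, while that of the learner is $\Delta(A_T-B_T)$. Hence
\[
\Reg_R\ge\frac{\Delta T}4-\Delta A_T\ge\frac1{68}\sqrt{\mu M'RT}-2e^\mu\Reg_1 .
\]
The second statement follows by taking $\mu=\frac18\ln R$ and using $M'\ge M/2$.

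\end{document}
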